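# WHICH STRUCTURED LINEAR PROGRAMS CAN CONSTANT-DEPTH GRAPH NEURAL NETWORKS SOLVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constant-depth graph neural networks (GNNs) are known to solve most sparse binary linear programs (LPs) and to fail on some. We determine which sparsity patterns are responsible for failure, for all non-negative LPs. On a class of patterns closed under subgraphs, constant-depth GNNs with node identifiers find $(1+\epsilon)$-approximate primal and dual solutions if and only if the class does not contain vertex–edge incidence patterns of arbitrarily dense graphs. When this condition holds, depth $\mathrm{poly}(1/\epsilon)$ suffices, whatever the size, the degrees and the coefficients. When it fails, no constant depth achieves any ratio below 2. The condition holds for planar patterns, for every class of bounded expansion, and for sparse random patterns. If, in addition, any two constraints share boundedly many variables, then an anonymous GNN of constant width suffices. Hence one such GNN solves every non-negative LP on a typical sparse random pattern, even if an adversary chooses the coefficients. Identifiers cannot be dropped in general: on a class where they give constant depth, anonymous GNNs need depth $\Omega(\log\log n)$.

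## 1 INTRODUCTION

A GNN reads an LP as a bipartite graph, with a node for each constraint (row), a node for each variable (column), and an edge for each non-zero coefficient. We call this graph the *pattern* of the LP. Deep enough GNNs can represent LP solutions (Chen et al., 2023), but the networks used in practice have only a few layers.

Anonymous (2025) offered an explanation through distributed computing. They proved that a GNN of constant depth and width approximately solves most sparse *binary* LPs, although a lower bound of Kuhn et al. (2016) excludes this in the worst case. They asked whether the result extends to non-negative LPs.

Their argument discards the few dense rows and columns, which is affordable because the optimum is linear in the number of variables. With general coefficients, or with a structured pattern, the dense rows and columns may carry the entire optimum. This leaves a basic question open: *what structure makes constant depth sufficient?*

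### 1.1 Our contributions

We answer this question for non-negative LPs with a condition on the pattern that is both necessary and sufficient.

**Non-negative LPs.** These are the primal–dual pairs

$$\max\{c^\top x \mid Ax\le b,\ x\ge 0\},\qquad \min\{b^\top y \mid A^\top y\ge c,\ y\ge 0\},$$

where $A\in\mathbb R^{m\times n}$, $b$ and $c$ are non-negative and $A$ has no zero column. A GNN *$\alpha$-solves* an instance if it outputs feasible solutions of both programs, each within a factor $\alpha$ of the optimum.

**The Structural Parameter.** The *subdivision* of a simple graph $H$ is its vertex–edge incidence graph. For a pattern $G$, let $\lambda(G)$ be the least positive integer such that

$$|E(H)|\le \lambda(G)\,|V(H)|\quad\text{whenever the subdivision of }H\text{ is a subgraph of }G.$$

Planar patterns have $\lambda\le3$. More generally, $\lambda$ is bounded on every class of bounded expansion (Nešetřil & Ossona de Mendez, 2012), and so on every class of bounded degree or with an excluded minor. We prove three results.

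- Constant depth suffices on a subgraph-closed class exactly when $\lambda$ is bounded on it (Theorem 2).
- If two rows also share boundedly many variables, then constant width suffices and no identifiers are needed (Theorem 3). This answers the question of Anonymous (2025), with adversarial coefficients (Corollary 1).
- Without this extra condition, anonymous GNNs need unbounded depth, even for binary LPs with $\lambda\le 3$ (Theorem 4).

**Our Ideas.** When $\lambda$ is bounded, the edges can be oriented so that each node has few *parents* and the pairs of nodes with a common child form a sparse graph. The GNN never computes this global orientation. We use it to analyze a multiplicative-weights method, through two observations.

- Observation 1: If many different variables load a row, most of them are its children, and together they can pay for a starting price on that row. This removes the usual logarithmic dependence on the size of the instance.
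- Observation 2: Otherwise a few variables load the row repeatedly. The individual optima of such variables sum to a bounded multiple of the optimum, so an algorithm with *additive* error can handle them.

**Remark 1.** Our results concern expressive power. The constants are large, and we make no claim about training.

## 2 DISTRIBUTED LP ALGORITHMS AND GNNS

### 2.1 Distributed algorithms for LPs

**The Model.** In the LOCAL model, nodes have distinct identifiers and exchange messages of any length with their neighbors in synchronous rounds.

**General Patterns.** Kuhn et al. (2006) and Li et al. (2024) give $(1+\epsilon)$-approximations whose round complexity grows with the degrees and with the range of the coefficients. Kuhn et al. (2016) give an $O(\log(m+n)/\epsilon)$-round algorithm. They also prove the following lower bound. Their hard graph for matching consists of two copies of a cluster-tree graph joined by a perfect matching (see also Balliu et al., 2022, Appendix C.4).

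**Theorem 1** (Kuhn et al., 2016). *For every $t$ and every $\gamma>0$ there is a $q$ with the following property. No $t$-round LOCAL algorithm finds a fractional matching of value at least $\gamma q$ in every graph on the vertex set $[q]$ that has a perfect matching.*

By subdividing such graphs, Dory et al. (2022) showed that arboricity two does not permit constant-round, constant-factor approximation of dominating sets.

**Sparse Patterns.** Solomon (2018) locally reduces unweighted matching and vertex cover in graphs of bounded arboricity to the case of bounded degree. Kublenz et al. (2021), building on Lenzen et al. (2013) and Czygrinow et al. (2018), obtain a constant-round, constant-factor algorithm for unweighted dominating set when depth-one minors are sparse. Picavet (2026) makes its ratio nearly optimal by a reduction to a bounded-degree LP.

The results closest to ours concern graphs with an excluded minor. Amiri & Siebertz (2026) approximate dominating set against the fractional optimum, and Amiri et al. (2026) give a constant-round $(1+\epsilon)$-solver for programs of set-cover type. We know of no earlier $(1+\epsilon)$-solver for general non-negative LPs whose round complexity is independent of size, degrees and coefficients, even on planar patterns.

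### 2.2 Connection with GNNs

Each node initially knows its side and its label $b_i$ or $c_j$. A layer updates its state from the multiset of its neighbors' states and edge labels. We distinguish two cases.

- *GNNs with identifiers* also receive a distinct label at each node. Independent continuous random features provide such labels almost surely (Sato et al., 2021). We do not restrict the width or the update functions of these networks, so they are equivalent to LOCAL algorithms up to one layer (Loukas, 2020).
- *Anonymous GNNs* receive no further labels. After $t$ layers, their states are determined by $t$ rounds of color refinement (Xu et al., 2019).

Our constant-width networks use arithmetic, comparisons, and three aggregators: sum, maximum, and the weighted quantile (2) below.

## 3 MAIN RESULTS

**Theorem 2.** *Let $\mathcal C$ be a class of patterns closed under subgraphs. The following are equivalent.*

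1. *$\lambda$ is bounded on $\mathcal C$.*
2. *For every $\epsilon>0$, some constant-depth GNN with identifiers $(1+\epsilon)$-solves every non-negative LP with pattern in $\mathcal C$.*
3. *For some $\alpha<2$, some constant-depth GNN with identifiers $\alpha$-solves every non-negative LP with pattern in $\mathcal C$.*

*For $\epsilon\le 1$, the depth in (2) is $2^{\mathrm{poly}(\lambda)}\epsilon^{-O(1)}$, where the exponent of $\epsilon$ is an absolute constant.*

**Remark 2.** The constant 2 is sharp. Suppose every row has at most two non-zero entries, which leaves $\lambda$ unbounded. Give each variable half of its largest feasible value, and cover it in the dual by its cheapest row. This 2-solves the instance.

**Theorem 3.** *For all $\lambda,\kappa\ge 1$ and $0<\epsilon\le1$, there is an anonymous GNN of width $O(1)$ and depth $\mathrm{poly}(\lambda\kappa/\epsilon)$ with the following property. It $(1+\epsilon)$-solves every non-negative LP whose pattern $G$ has $\lambda(G)\le\lambda$ and in which any two rows share at most $\kappa$ variables.*

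**Corollary 1.** *Fix $\epsilon$, $\beta$ and the ratio $m/n$. Choose an $m\times n$ pattern with $\beta m$ edges uniformly at random, and discard its empty columns. One anonymous GNN of constant depth and width, with probability $1-o(1)$ over the pattern, $(1+\epsilon)$-solves every non-negative LP with that pattern.*

*Proof.* With probability $1-o(1)$, the pattern can be coupled to be a subgraph of the Erdős–Rényi graph $G(m+n,2\beta/n)$. With probability $1-o(1)$, that graph lies in a fixed class of bounded expansion (Nešetřil et al., 2012), so $\lambda=O(1)$. Its expected number of copies of $K_{2,3}$ is $O(1/n)$. Apply Theorem 3 with $\kappa=2$. □

**Theorem 4.** *For all integers $L\ge3$ and $M\ge2$, there is an LP with binary $A$, all-ones $b$ and $c$, and at most $(LM)^{2^L}$ variables, such that $\lambda\le3$ and the optimum is at most $L$. Every feasible dual solution output on it by an anonymous GNN of depth at most $2L-5$ has value at least $M$.*

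Taking $M=L^2$ shows that anonymous GNNs of any width need depth $\Omega(\log\log n)$ to achieve any constant ratio on patterns with $\lambda\le 3$.

The rest of this section proves the upper bounds. The lower bounds are in Section 4.

### 3.1 Notation and properties of sparse patterns

Variables with $c_j=0$ can be removed locally, as can rows with $b_i=0$ together with their variables. After replacing $A_{ij}$ by $A_{ij}/(b_ic_j)$, we may assume that $b$ and $c$ are all-ones vectors. We call feasible primal solutions *packings* and feasible dual solutions *covers*. The *load* of $x$ on row $i$ is $(Ax)_i$.

For a non-negative vector $v$, write $v(S)=\sum_{j\in S}v_j$, and write $|v|$ for the sum of all entries. Let $\mathrm{opt}$ be the optimum, and let $N(\cdot)$ denote neighborhoods in the pattern. Put

$$\theta_{ij}=1/A_{ij}\in(0,\infty],\qquad u_j=\min_i\theta_{ij}.$$

Thus $\theta_{ij}$ is the price at which row $i$ alone covers $j$, and every packing satisfies $x\le u$. For $x\ge0$ and finite $\theta\ge 0$,

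$$x(\{j:\theta_{ij}\le\theta\})\le\theta\,(Ax)_i. \tag{1}$$

Given prices $z$, row $i$ *hits* $j$ if $\theta_{ij}\le z_i$. A variable $j$ *buys* an amount $a$ by spreading it equally over its cheapest rows, which raises $(A^\top y)_j$ by $a/u_j$.

Throughout, $d=64\lambda^2$ and $D=d^2\lambda$. The first lemma is a version of the fraternal augmentations of Nešetřil & Ossona de Mendez (2012).

**Lemma 1.** *Each node $v$ can be given a set $P(v)\subseteq N(v)$ of at most $d$ parents so that every edge $vw$ has $v\in P(w)$ or $w\in P(v)$. Write $v\sim w$ if $v$ and $w$ are distinct parents of a common node. Then for all non-negative weights $a,a'$ on one side,*

$$\sum_{(v,w):\,v\sim w}\min(a_v,a'_w)\le D\,(|a|+|a'|).$$

*Proof.* Suppose that some subgraph, with sides $X,Z$ and $|X|\ge|Z|$, has minimum degree above $d$. Keep each node of $Z$ independently with probability $1/(4\lambda)$, obtaining $Z'$. Let $X'$ be the set of nodes of $X$ with at least $2\lambda+2$ neighbors in $Z'$. By Chebyshev's inequality, each node of $X$ lies in $X'$ with probability at least $8/9$. Hence some outcome has $|X'|>\lambda|Z'|$.

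Greedily assign to each node of $X'$ an unused pair of its neighbors in $Z'$. The used pairs form a graph whose subdivision lies in the pattern. If the process gets stuck, this graph contains $K_{2\lambda+2}$. Otherwise it has more than $\lambda|Z'|$ edges. Both cases contradict the definition of $\lambda$. So we can repeatedly remove a node of degree at most $d$ and take its remaining neighbors as its parents.

Each node has at most $\binom d2$ pairs of parents. The pairs $v\sim w$ therefore split into $\binom d2$ graphs whose subdivisions lie in the pattern. So any node set $S$ contains at most $D|S|$ ordered pairs $v\sim w$. Apply this to $S=\{v:a_v+a'_v>r\}$ and integrate over $r>0$. □

For $x\ge0$ and $M>0$, define the prices

$$\tau_i(x,M)=\max\Big\{\theta:\sum_{j:\,\theta_{ij}\ge\theta}A_{ij}x_j\ge M\Big\},\tag{2}$$

with $\tau_i=0$ if $(Ax)_i<M$. By definition,

$$\sum_{j:\,\theta_{ij}>\tau_i}A_{ij}x_j<M.\tag{3}$$

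Let $\mathrm{trim}(x,M)$ be $x$ with every variable hit under $\tau(x,M)$ set to zero. By (3), all its loads are below $M$.

**Lemma 2.** *If $A_{ij}x_j\le1$ for all $i,j$, and $M\ge2d$, then $|\tau(x,M)|\le 2d|x|/M$.*

*Proof.* Suppose $\tau_i>0$. The parents of $i$ contribute at most $d\le M/2$ to the sum in (2) at $\theta=\tau_i$. Every other term has $i\in P(j)$ and $A_{ij}\le1/\tau_i$. Hence $x(\{j:i\in P(j)\})\ge M\tau_i/2$. Sum over $i$, noting that each $j$ is counted at most $d$ times. □

### 3.2 Construction of the constant-depth GNN

The construction uses two subroutines. The first is a *$K$-coarse solver*, which returns a packing $x$ and a cover $y$ with $|y|\le K|x|$. The following lemma is proved in Appendix A.

**Lemma 3.** *(a) If any two rows share at most $\kappa$ variables, there is an anonymous $\mathrm{poly}(\lambda\kappa)$-coarse solver of constant depth and width. (b) With identifiers, there is a $2^{\mathrm{poly}(\lambda)}$-coarse solver of depth $\mathrm{poly}(\lambda)$, with no assumption on shared variables.*

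The second subroutine has additive error. Each variable runs gradient ascent and pays the overloaded rows that reject it.

---

**Algorithm 1: Additive solver with parameter $0<\delta\le1$**

Set $W=2d/\delta$, $B=2(2dW+2D+1)/\delta^2$, $\eta=\delta/B^2$ and $T=\lceil B^2/\delta^2\rceil$.

1. Let $z=\tau(u,W)$. Remove the variables hit under $z$, giving them value zero. Set $x^1=0$.
2. For $t=1,\dots,T$:
   - Let $\tau^t=\tau(x^t,1+\delta)$. Each variable $j$ hit under $\tau^t$ divides $x^t_j/\delta$ equally among the rows that hit it. Let $\pi^t_{ij}$ be its payment to row $i$, and let $y^t_i=\sum_j\pi^t_{ij}$.
   - Let $r^t_j=\min\{B,(A^\top y^t)_j\}$. If $\sum_{t'\le t}r^{t'}_j\ge T$, then $j$ *retires* and has value zero from now on. Otherwise $x_j^{t+1}$ is the projection of $x^t_j+\eta u_j(1-r^t_j)$ onto $[0,u_j]$.
3. Let $x=\frac1{(1+\delta)T}\sum_t\mathrm{trim}(x^t,1+\delta)$ and $y=z+\frac1T\sum_ty^t$. Each variable not removed in step 1 adds to $y$ by buying $u_j\big(1-\frac1T\sum_tr^t_j\big)^+$. Return $x$ and $y$.

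---

**Lemma 4.** *Algorithm 1 returns a packing $x$ and a cover $y$ with $|y|\le|x|+4\delta|u|$.*

Both subroutines can be run with weights $c\in[0,1]^n$. To do so, delete the columns with $c_j=0$, divide every other column by $c_j$, and convert the result back to the original variables.

- After its packing is multiplied by $K$, the coarse solver gives $(p,z)$ with $Ap\le K$, $A^\top z\ge c$ and $|z|\le c^\top p$.
- Algorithm 1 with parameter $\delta/4$ gives $(q,\tilde z)$ with $Aq\le1$, $A^\top \tilde z\ge c$ and $|\tilde z|\le c^\top q+\delta\,u(\mathrm{supp}\,c)$.

The vectors $p$ and $q$ vanish outside $\mathrm{supp}\,c$.

---

**Algorithm 2: Main solver with parameter $0<\epsilon\le1/10$**

Set $T=\lceil(dK/\epsilon)^3\rceil$, $\eta=\epsilon/K^2$, $\delta=\epsilon/(KT)$ and $\rho=\epsilon\eta/T$. Start with $y^1=0$ and $w^0=0$.

1. For $t=1,\dots,T$:
   - Let $c^t=(\mathbf 1-A^\top y^t)^+$ and $F^t=\{j:w_j^{t-1}\ge u_j\}$.
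   - Run the coarse solver with weights $c^t$ on the variables outside $F^t$, obtaining $(p^t,z^t)$. Run the additive solver with weights $c^t$ on $F^t$, obtaining $(q^t,\tilde z^t)$.
   - Set $x^t=p^t+q^t$, $w^t=w^{t-1}+p^t$ and $s^t=\tau\big(w^t/(K+1),2d\big)$.
   - Set $y_i^{t+1}=y_i^t\big(1+\eta((Ax^t)_i-1)\big)+\rho s^t_i$.
2. Let $\check w$ be $w^T$ with the variables hit under $\delta s^T$ set to zero. Return

$$\hat x=\frac{\check w+\sum_tq^t}{(1+2\epsilon)T},\qquad \hat y=\frac1T\sum_t(y^t+z^t+\tilde z^t).$$

---

The price update is the multiplicative-weights rule (Arora et al., 2012) with the extra term $\rho s^t$, which implements Observation 1. The set $F^t$ implements Observation 2.

### 3.3 Correctness

*Proof of Lemma 4.* Feasibility follows from (3) and from the purchases in step 3. Lemma 2 gives $|z|\le\delta|u|$. By (3), the variables left after step 1 satisfy $\sum_jA_{ij}u_j\le W$ in every row.

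Suppose that $j$ is active in rounds $1,\dots,T_j$. For $\xi\in[0,u_j]$, the regret bound for projected gradient ascent (Zinkevich, 2003) gives

$$\sum_{t\le T_j}(\xi-x^t_j)(1-r^t_j)\le u_j\Big(\frac1{2\eta}+\frac{\eta B^2T}2\Big)\le\delta Tu_j.$$

Take $\xi=0$ if $j$ retires, and $\xi=u_j$ otherwise. In both cases, $T$ times the final purchase of $j$ is at most $\sum_tx_j^t(1-r_j^t)+\delta Tu_j$. Hence

$$T|y|\le\sum_t\big(|y^t|+|x^t|-\langle x^t,r^t\rangle\big)+2\delta T|u|.\tag{4}$$

Call a variable $k$ *flooded* in round $t$ if $x_k^t>0$ and $(A^\top y^t)_k>B$. Because of retirement, each variable is flooded in at most $\lceil T/B\rceil\le2T/B$ rounds.

If $y^t_i>0$, then the variables with $\theta_{ik}\ge\tau^t_i$ put load at least $1+\delta$ on row $i$. Therefore

$$\langle x^t,r^t\rangle\ge(1+\delta)|y^t|-E^t,\qquad E^t=\sum_{i,j}\ \sum_{k\text{ flooded},\ \theta_{ik}\ge\tau_i^t}\pi^t_{ij}A_{ik}x^t_k.$$

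Every non-zero term has $\theta_{ij}\le\tau^t_i\le\theta_{ik}$, so $A_{ik}\le A_{ij}$. We split $\sum_tE^t$ into three parts.

- *Terms with $i\in P(j)$.* Here $\pi^t_{ij}\le u_j/\delta$. For a fixed $i$, the sum of $A_{ik}x_k^t$ over all $t$ and all flooded $k$ is at most $2TW/B$. These terms total at most $dW\cdot\frac{2T|u|}{B\delta}$.
- *Terms with $i\in P(k)$.* For fixed $i,k,t$ we have $\sum_j\pi^t_{ij}A_{ik}\le\sum_jA_{ij}u_j/\delta\le W/\delta$. These terms also total at most $dW\cdot\frac{2T|u|}{B\delta}$.
- *All other terms.* Now $j,k\in P(i)$, so $j=k$ or $j\sim k$. Since $A_{ik}\le1/\max(u_j,u_k)$, the sum over $i$ for fixed $j,k,t$ is at most $\min(u_j,u_k)/\delta$. By Lemma 1, these terms total at most $(2D+1)\frac{2T|u|}{B\delta}$.

The choice of $B$ gives $\sum_tE^t\le\delta T|u|$. Also $|x^t|-\delta|y^t|=|\mathrm{trim}(x^t,1+\delta)|$. So (4) yields $|y|\le(1+\delta)|x|+3\delta|u|$. Since $|x|\le|u|$, the lemma follows. □

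We turn to Algorithm 2. We have $p^t\le Ku$, and $w_j$ stops growing once it reaches $u_j$. So $w^t\le(K+1)u$, and Lemma 2 applies to $s^t$. Since $p^t/K$ is a packing,

$$u(F^t)\le|w^t|\le KT\,\mathrm{opt},\qquad |s^t|\le T\,\mathrm{opt}.\tag{5}$$

**Claim 1.** *$\hat y$ is a cover, and $|\hat y|\le(1+2\epsilon)|\hat x|+3\epsilon\,\mathrm{opt}$.*

*Proof.* The prices $y^t$ are non-negative, and each $y^t+z^t+\tilde z^t$ is a cover. On the support of $x^t$ we have $c^t=\mathbf 1-A^\top y^t$. Using (5),

$$|y^t+z^t+\tilde z^t|\le|y^t|+\langle c^t,x^t\rangle+\delta u(F^t)\le|x^t|-\langle y^t,Ax^t-\mathbf 1\rangle+\epsilon\,\mathrm{opt}.$$

Summing the price updates gives

$$0\le|y^{T+1}|=\eta\sum_t\langle y^t,Ax^t-\mathbf 1\rangle+\rho\sum_t|s^t|.$$

By (5), it follows that $-\sum_t\langle y^t,Ax^t-\mathbf 1\rangle\le\epsilon T\,\mathrm{opt}$. Hence $T|\hat y|\le\sum_t|x^t|+2\epsilon T\,\mathrm{opt}$.

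Finally, $Aw^T\le KT$. By (1) and (5), step 2 deletes mass at most $\delta|s^T|KT\le\epsilon T\,\mathrm{opt}$. □

**Claim 2.** *$\hat x$ is a packing.*

*Proof.* Fix a row $i$, and put $\Lambda=s^T_i$ and $R=2d(K+1)$. Let $\check p^t$ be the part of $p^t$ that survives step 2. By (3), for every $t$,

$$\sum_{j:\,\theta_{ij}>s^t_i}A_{ij}w^t_j<R.\tag{6}$$

We bound the load of $\sum_t(\check p^t+q^t)$ on row $i$. Each $q^t$ contributes at most 1. If $\Lambda=0$, then (6) bounds the total by $T+R$.

Suppose that $\Lambda>0$. Let $a$ be the first round with $s_i^a>\delta\Lambda$. Let $e$ be the last round in $(a,T]$ with $y^e_i<\Lambda$, and put $e=a$ if there is none.

- *Rounds $t<a$.* If $a>1$, every surviving variable has $\theta_{ij}>\delta\Lambda\ge s_i^{a-1}$. By (6), the $\check p^t$ of these rounds contribute less than $R$ in total.
- *Rounds $t>e$.* Every variable in the support of $p^t$ has $\theta_{ij}>y_i^t\ge\Lambda$. By (6) at time $T$, these $\check p^t$ also contribute less than $R$ in total.
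- *Rounds $a$ and $e$.* Each of $\check p^a$ and $\check p^e$ contributes at most $K$.
- *Rounds $a<t<e$, if there are any.* We have $y_i^{a+1}\ge\rho\delta\Lambda$ and $y^e_i<\Lambda$. Also $|(Ax^t)_i-1|\le K$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, the update rule gives

$$\sum_{a<t<e}\big((Ax^t)_i-1\big)\le\frac1\eta\ln\frac1{\rho\delta}+\eta K^2T.$$

In all cases the total load is at most

$$(1+\epsilon)T+2R+2K+\frac{K^2}\epsilon\ln\frac{K^3T^2}{\epsilon^3},$$

which is at most $(1+2\epsilon)T$ by the choice of $T$. □

Since $\mathrm{opt}\le|\hat y|$, the two claims give $|\hat y|\le\frac{1+2\epsilon}{1-3\epsilon}|\hat x|$. By weak duality, both solutions are within this factor of the optimum.

Algorithm 2 makes $\mathrm{poly}(\lambda K/\epsilon)$ calls to the coarse solver and uses $\mathrm{poly}(\lambda K/\epsilon)$ further rounds. After rescaling $\epsilon$, Lemma 3(b) gives (1)⇒(2) in Theorem 2, with the stated depth. Lemma 3(a) and the unrolling in Appendix B give Theorem 3.

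## 4 LOWER BOUNDS

### 4.1 Every dense subdivision contains a hard LP

In Theorem 2, (2)⇒(3) is immediate. To prove (3)⇒(1), suppose that $\lambda$ is unbounded on $\mathcal C$ and that a depth-$t$ GNN $\alpha$-solves all its instances, where $\alpha<2$. The class need not contain the graphs of Theorem 1. We instead simulate them inside an arbitrary dense graph.

Fix $0<\delta\le1$ with $\alpha(1+\delta)<2$, and put $\gamma=\min\{1/2,\,2-\alpha(1+\delta)\}$. Let $q$ be any positive integer.

**The Host Graph.** The class contains the subdivision of a connected graph $H$ whose minimum degree is as large as we wish. The vertices of $H$ are all rows or all variables.

Let $\Xi=2q^3/\delta^2$. Independently for each vertex, place it in at most one of the sets $B_1,\dots,B_q$, choosing each with probability $1/(4q\Xi)$. Let $B$ be the union of these sets. If the minimum degree is large enough, then with probability at least $1/2$ a given vertex lies outside $B$ and has a neighbor in every $B_k$. By linearity of expectation, some outcome has more than $\Xi|B|$ such vertices.

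Among them choose a set $X$ of size $q\nu$, where $\nu\ge q^2|B|/\delta^2$ is an integer. For each $v\in X$ and each $k$, fix a neighbor $f_k(v)\in B_k$.

Split $X$ uniformly at random into parts $X_1,\dots,X_q$ of size $\nu$. For $w\in B_k$, define

$$\mu(w)=|f_k^{-1}(w)|,\qquad \beta(w)=\max_a|f_k^{-1}(w)\cap X_a|.$$

Each of the $q$ counts is hypergeometric, with mean $\mu(w)/q$ and variance at most its mean. So $\mathbb E[\beta(w)-\mu(w)/q]\le\sqrt{\mu(w)}$. Since $\sum_{w\in B}\mu(w)=q^2\nu$, Cauchy–Schwarz gives $\sum_w\sqrt{\mu(w)}\le\delta\nu$. The differences $\beta(w)-\mu(w)/q$ are non-negative, so we can fix a split with

$$\beta(B_k)\le(1+\delta)\nu\quad\text{for every }k.$$

Set $\beta=1$ on $X$, and fix identifiers on the subdivision of $H$.

**The Simulation.** Let $Q$ be a graph on $[q]$ with a perfect matching. Let $H_Q$ consist of the edges $vf_k(v)$ with $v\in X_a$ and $ak\in E(Q)$, together with their endpoints. Its subdivision lies in $\mathcal C$.

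A *$\beta$-matching* is a non-negative edge weighting with total weight at most $\beta(v)$ at every vertex $v$. The perfect matching of $Q$ lifts to a $\beta$-matching of $H_Q$ of value $q\nu$. Hence $\Sigma:=\beta(V(H_Q))$ lies between $2q\nu$ and $(2+\delta)q\nu$. We use the GNN to obtain a $\beta$-matching $x$ of value at least $\gamma q\nu$.

- If the vertices of $H$ are rows, then maximum $\beta$-matching is a primal LP on the subdivision of $H_Q$. The GNN returns a solution of value at least $q\nu/2$.
- If they are variables, consider the dual LP that asks for edge weights $y$ with total $y(v)\ge\beta(v)$ at each vertex $v$. Topping up the lifted matching shows that its optimum is at most $\Sigma-q\nu\le(1+\delta)q\nu$. From the GNN's output $y$, define $x_e=y_e\min_{v\in e}\beta(v)/y(v)$. This is a $\beta$-matching, and

$$|x|\ge|y|-\sum_v\big(y(v)-\beta(v)\big)=\Sigma-|y|\ge\gamma q\nu.$$

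For each edge $ak$ of $Q$, add the weight of $x$ between $X_a$ and $B_k$ to its weight between $X_k$ and $B_a$, and divide by $3\nu$. The result is a fractional matching of $Q$ of value at least $\gamma q/3$.

The host does not depend on $Q$, and mapping $X_a\cup B_a$ to $a$ is a homomorphism from $H_Q$ to $Q$. So the vertices of $Q$ can compute these weights in $t+O(1)$ rounds. Neither this bound nor $\gamma$ depends on $q$, which contradicts Theorem 1. This completes the proof of Theorem 2. □

### 4.2 Anonymous GNNs need unbounded depth

We now prove Theorem 4. As in Kuhn et al. (2016), we repeatedly add nodes that push the differences between local views further away. A few large rows keep the additions cheap.

**Construction.** Each row has a *class*, which the GNN does not see. A row of class $k$ contains $\sigma_k$ variables, and $\sigma_0=2$. Start with a set $V_1$ of $M$ variables. For $g=1,\dots,L$, do the following.

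1. Put $\sigma_g=|V_g|$. Add a *hub* row $h_g$ of class $g$ that contains exactly $V_g$.
2. If $g<L$, consider every $v\in V_1\cup\dots\cup V_g$ and every class $k\le g$ in which $v$ has no row yet. Add a row of class $k$ containing $v$ and $\sigma_k-1$ new variables, the *offspring of $v$ born in class $k$*. The new variables form $V_{g+1}$.

We call $V_g$ generation $g$. Every variable of generation below $L$ has exactly one row in each of the classes $0,\dots,L-1$. Offspring of a generation-$g$ variable born in class $k$ have generation $\max(g,k)+1$.

The hubs form a cover, so $\mathrm{opt}\le L$. The counts $n_g=|V_1\cup\dots\cup V_g|$ satisfy $n_{g+1}\le Ln_g^2$, which gives the size bound.

**Sparsity.** Deleting the hubs leaves a forest. Each variable lies in exactly one hub, and each non-hub row meets two generations. Let $H$ be a connected graph whose subdivision lies in the pattern.

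If the vertices of $H$ are variables, then $H$ is the union of a forest and a matching. If they are rows, then the non-hubs induce a forest, each non-hub is adjacent to at most two hubs, and no two hubs are adjacent. Thus $\lambda\le3$.

**Indistinguishability.** Consider the line of descent from $V_1$ to a variable $v$, including $v$ itself. For $1\le r\le L$, the *$r$-address* of $v$ is the sequence of birth classes of the members of this line that have generation above $r$.

If the address begins with $k$, the corresponding member has generation $\max(r,k)+1$. So the address determines the generations of all the members it lists. In particular, it determines the $(r+1)$-address.

**Claim 3.** *Variables with equal $r$-addresses have equal colors after $2(L-r)$ rounds of color refinement.*

*Proof.* We use downward induction on $r$. The case $r=L$ is trivial. For $r<L$, two variables with the same $r$-address have rows in the same classes. It suffices to show that corresponding rows contain the same multiset of $(r+1)$-addresses.

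Suppose the common address is empty. The row of class $k\le r$ contains $\sigma_k$ variables, all of generation at most $r+1$. The row of class $k>r$ contains the variable itself and $\sigma_k-1$ offspring with $(r+1)$-address $(k)$.

Suppose the address is not empty. Then the two variables have the same generation, and hence the same hub. Their birth rows have the same class $k$. Each contains $\sigma_k-1$ variables with the given $r$-address, and one variable whose $r$-address lacks the last letter. Every other row contains the variable itself and its offspring, whose $r$-address is extended by the class of that row. So even the multisets of $r$-addresses agree. □

The set $V_2$ has $M$ variables, all born in class 0. Each of them has its own row of class 1. These $M$ rows avoid $V_1$. Like $h_1$, each of them contains $M$ variables of generation at most 3. By Claim 3 with $r=3$, a GNN of depth at most $2L-5$ gives all these rows and $h_1$ the same value $a$.

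Each variable of $V_1$ needs at least $1-a$ from its rows other than $h_1$, and no two variables of $V_1$ share such a row. Every cover output by the GNN therefore has value at least $Ma+M(1-a)=M$. □

## 5 CONCLUSION

For non-negative LPs on a subgraph-closed class of patterns, dense incidence patterns are the only obstruction to constant depth. The known positive results for bounded-degree and random binary LPs are instances of this one condition. Identifiers are not needed to represent LP solutions at large depth (Chen et al., 2023), but they can reduce the required depth from unbounded to constant.

Two questions remain open. The first is whether anonymous GNNs achieve constant depth on all planar patterns. The second is the correct dependence on $\lambda$, which lies between our bound $2^{\mathrm{poly}(\lambda)}$ and the bound $\Omega(\log\lambda/\log\log\lambda)$ implied by Kuhn et al. (2016).

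## A PROOF OF LEMMA 3

### A.1 Merging local packings

In both solvers, a row justifies its price by exhibiting a local primal vector. The next lemma merges these vectors into a packing. Given $\kappa\ge1$, put $C=3d+\kappa D$ and $M=8C^2$.

**Lemma 5.** *Suppose that each row $h$ has a price $z_h\ge0$ and a vector $x^h\ge0$ supported on $\{j\in N(h):\theta_{hj}\ge z_h/2\}$. Suppose also that, for all $j$ and all rows $g\ne h$,*

$$|x^h|=Cz_h,\qquad x^h_j\le\min(u_j,z_h),\qquad x^h(N(g))\le\kappa z_h,\qquad (Ax^h)_g\le\kappa.$$

*Let $x_j=\max_hx^h_j$. Then $\mathrm{trim}(x,M)/M$ is a packing of value at least $|z|/M$.*

*Proof.* Let $\tau=\tau(x,M)$. Lemma 2 gives $|\tau|\le2dC|z|/M=d|z|/(4C)$.

Give each pair $(h,j)$ the weight $x^h_j$, for a total of $C|z|$. Discard the pairs with $j\in P(h)$, which weigh at most $d|z|$. All remaining pairs of positive weight have $h\in P(j)$.

Next discard the pairs in which some row $g$ hits $j$ under $\tau$. There are three cases.

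- If $g=h$, then $z_h\le2\tau_h$. These pairs weigh at most $2C|\tau|$.
- If $j\in P(g)$, then $x_j^h\le u_j\le\tau_g$, and each $g$ accounts for at most $d^2$ pairs. These pairs weigh at most $d^2|\tau|$.
- Otherwise $g\sim h$. By the hypotheses and (1), the pairs belonging to $(h,g)$ weigh at most $\kappa\min(z_h,\tau_g)$. By Lemma 1, their total is at most $\kappa D(|z|+|\tau|)$.

Since $2C+d^2+\kappa D\le 4C$, the surviving pairs weigh at least $2d|z|-4C|\tau|\ge d|z|$. Each variable occurs in at most $d$ of them, so $|\mathrm{trim}(x,M)|\ge|z|$. □

*Proof of Lemma 3(a).* Let $z=\tau(u,C)$. If $z_h>0$, give each $j$ with $\theta_{hj}\ge z_h$ the value $z_hA_{hj}u_j$. These values are at most $\min(u_j,z_h)$, and their sum is at least $Cz_h$. Scale them to have sum exactly $Cz_h$, obtaining $x^h$. If $z_h=0$, take $x^h=0$.

Since any two rows share at most $\kappa$ variables, Lemma 5 applies. It gives a packing $x'$ with $|x'|\ge|z|/M$.

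Let $v=\mathrm{trim}(u,C)$, so that $v/C$ is a packing. Starting from $z$, let each variable not hit under $z$ buy $u_j$. The result is a cover of value $|z|+|v|$. This is at most $2M$ times the value of the packing $(x'+v/C)/2$. □

### A.2 Columns with few entries

From now on identifiers are available, and $C$ and $M$ are defined with $\kappa=1$. We will delete entries of $A$ and later restore them.

**Lemma 6.** *Let $A=A'+A''$, where the two non-negative matrices have disjoint supports. Let $x\le u$ be a packing of $A'$. Suppose that, for some $\Gamma\ge1$,*

$$x(\{j:A''_{ij}>0,\ \theta_{ij}\le\theta\})\le\Gamma\theta\qquad\text{for all }i\text{ and }\theta\ge 0.$$

*Then a packing of $A$ of value at least $|x|/(10d\Gamma)$ can be computed in $O(1)$ rounds.*

*Proof.* Apply $\mathrm{trim}(x,4d\Gamma)$ with respect to $A''$. By Lemma 2, the deleted mass is at most $\Gamma|\tau|\le|x|/2$. The remaining loads in $A$ are at most $1+4d\Gamma$. Divide by $5d\Gamma$. □

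**Lemma 7.** *If every column has at most $s$ non-zero entries, there is an $O(s)$-round $K_s$-coarse solver with $K_s=d^{O(s)}$.*

*Proof.* For $s=1$ the rows are independent, and each solves its own LP exactly.

Let $s\ge2$. Each column with exactly $s$ entries marks one of its most expensive rows. Let $A''$ consist of the marked entries, and let $A'=A-A''$. Then $A'$ has the same vector $u$ as $A$. For a row $h$ and $\theta\in2^{\mathbb Z}$, put

$$U_{h,\theta}=\{j:\ j\text{ marks }h,\ \ \theta/2<\theta_{hj}\le\theta\}.$$

Using identifiers, $h$ learns these columns in $O(1)$ rounds. Let $z_h$ be the largest $\theta$ for which $A'$ has a packing of value $C\theta$ supported on $U_{h,\theta}$, and let $x^h$ be such a packing. If there is no such $\theta$, set $z_h=0$ and $x^h=0$.

On the support of $x^h$, the matrices $A$ and $A'$ agree outside row $h$, and every finite $\theta_{gj}$ is at most $z_h$. So $x^h_j\le u_j\le z_h$ there. For $g\neq h$ we have $(Ax^h)_g\le1$, and (1) gives $x^h(N(g))\le z_h$. Lemma 5 therefore yields a packing of $A$ of value at least $|z|/M$.

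Remove the variables hit under $z$, and run the solver for $s-1$ on the rest of $A'$. Call its output $(x',y')$. Then $z+y'$ is a cover of $A$.

We have $x'(U_{h,\theta})\le C\theta$ for all $h$ and $\theta$. Indeed, for $\theta\le z_h$ these variables were removed, and for $\theta>z_h$ the bound follows from the maximality of $z_h$. Summing over dyadic levels shows that Lemma 6 applies with $\Gamma=4C$. It gives a second packing of $A$, of value at least $|y'|/(40dCK_{s-1})$.

Averaging the two packings gives the lemma with $K_s=2\max\{M,\,40dCK_{s-1}\}$. □

### A.3 Shortening the columns

A set of rows *dominates* a set of variables if each of those variables has a neighbor in it. The search tree below follows the pseudo-covers of Czygrinow et al. (2018) and Kublenz et al. (2021). The bound on $Y'$ adapts a counting argument of Lenzen et al. (2013).

**Lemma 8.** *Given a set $U$ of variables, lists $S_j\subseteq N(j)$ for $j\in U$ can be computed in $O(1)$ rounds so that the following hold.*

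1. *Each row is missing from the lists of at most $\Gamma_0=2^{\mathrm{poly}(\lambda)}$ of its neighbors in $U$.*
2. *If $Y$ dominates $U$ and $s\ge2d^2$, then at most $4d^2|Y|/s$ lists have more than $s$ elements.*

*Proof.* Delete the variables outside $U$, and put $k=4D$.

*Construction.* Each row $i$ starts with $L(i)=\{i\}$ and $X(i)=\emptyset$. It builds a search tree of depth at most $k$, whose nodes are sets of variables and whose root is $N(i)$. At a tree node $R$ it proceeds as follows.

- If $|R|\le2dk$, it adds $R$ to $X(i)$ and ends the branch.
- Otherwise, if the depth is below $k$, it considers every row $g$ with $|N(g)\cap R|\ge|R|/k$. It adds $g$ to $L(i)$ and continues from $R\setminus N(g)$.

Each such $g$ is a parent of at least $|R|/k-d\ge|R|/(2k)$ members of $R$. So the tree has branching at most $2dk$, and $|L(i)|$ and $|X(i)|$ are at most $(2dk)^{k+2}$.

Each row $g$ also learns the subgraph formed by all edges incident with $N(g)$. It computes its own parent sets $P_g(\cdot)$ for this subgraph, as in Lemma 1. Variable $j$ omits row $i$ from its list exactly when

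$$j\in X(i)\cup\bigcup_{g\in L(i)}P_g(i).$$

This takes $O(1)$ rounds and gives property 1.

*Enlarging $Y$.* Let $Y'$ be the set of rows $i\notin Y$ for which $N(i)$ is not dominated by at most $k$ rows of $Y$. Assign to each variable $j$ an adjacent row $g(j)\in Y$. There are at least $k|Y'|$ distinct pairs $(i,g(j))$ with $i\in Y'$ and $j\in N(i)$. Fix one witness $j$ for each pair.

At most $d|Y'|$ pairs have $j\in P(i)$. At most $d^2|Y|$ pairs have $i\in P(j)$ and $j\in P(g(j))$. All other pairs have $i\sim g(j)$, so by Lemma 1 they number at most $D(|Y'|+|Y|)$. Hence $4D|Y'|\le2D|Y'|+2D|Y|$. The set $\bar Y=Y\cup Y'$ therefore has size at most $2|Y|$.

*Lengths of the lists.* Let $i\in S_j$. We claim that some $g\in\bar Y\cap L(i)$ is adjacent to $j$. If $i\in\bar Y$, take $g=i$. Otherwise at most $k$ rows of $Y$ dominate $N(i)$. Follow the branch of the search tree that always chooses, among these rows, one with the most neighbors in the current set. Within $k$ steps this branch ends at a subset of $X(i)$. Since $j\notin X(i)$, one of the chosen rows is adjacent to $j$.

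For this $g$ we have $j\notin P_g(i)$, and so $i\in P_g(j)$. It follows that

$$|S_j|\le d\,|\bar Y\cap N(j)|.$$

If $|S_j|>s$, then $j$ is a parent of more than $s/d-d\ge s/(2d)$ rows of $\bar Y$. The number of such variables is at most $2d^2|\bar Y|/s\le4d^2|Y|/s$. □

*Proof of Lemma 3(b).* Apply Lemma 8 in parallel to the sets $U_\ell=\{j:2^\ell\le u_j<2^{\ell+1}\}$ for $\ell\in\mathbb Z$. Let $s=96d^3$ and $J=\{j:|S_j|>s\}$.

To bound $u(J)$, we round an optimal cover $y^*$ in the manner of Bansal & Umboh (2017). Put into $Y_\ell$ every row with $y_i^*\ge2^\ell/(2d)$. These rows contribute at most $4d\,\mathrm{opt}$ to $\sum_\ell2^\ell|Y_\ell|$.

For each $j\in U_\ell$ that these rows do not dominate, add one adjacent row to $Y_\ell$. The parents of such a variable contribute less than $1/2$ to $(A^\top y^*)_j$, so $y^*(\{i:j\in P(i)\})\ge u_j/2$. The added rows therefore contribute at most $2d\,\mathrm{opt}$. Property 2 of Lemma 8 now gives

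$$u(J)\le\sum_\ell2^{\ell+1}\,\frac{4d^2|Y_\ell|}{s}\le\frac{48d^3}{s}\,\mathrm{opt}=\frac{\mathrm{opt}}2.$$

Delete the columns in $J$. In every other column $j$, keep only the entries in $S_j$ and one cheapest entry. Call the resulting matrix $A'$. Lemma 7 gives a packing $x'\le u$ and a cover $y'$ of $A'$ with $|y'|\le K_{s+1}|x'|$.

Let each $j\in J$ buy $u_j$. This extends $y'$ to a cover $y$ of $A$ with $|y|\le|y'|+\mathrm{opt}/2$. Since $\mathrm{opt}\le|y|$, we get $|y|\le2|y'|$.

Each row lost at most $\Gamma_0$ entries in each $U_\ell\setminus J$, and $\theta_{ij}\le\theta$ implies $u_j\le\theta$. Summing over $\ell$ shows that Lemma 6 applies to $x'$ with $\Gamma=4\Gamma_0$. It returns a packing $x$ of $A$ with

$$|y|\le80\,d\,\Gamma_0K_{s+1}\,|x|=2^{\mathrm{poly}(\lambda)}|x|.$$

The whole procedure takes $O(s)=\mathrm{poly}(\lambda)$ rounds. □

## B UNROLLING THE ALGORITHMS INTO A GNN

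Every step of Algorithms 1 and 2, and of the solver in Lemma 3(a), consists of a bounded number of operations of three kinds:

- arithmetic and comparisons at a node;
- a sum or maximum of messages, each computed from an edge label and the states of its two endpoints;
- the weighted quantile (2).

To divide an amount equally among selected neighbors, a node first counts them with a sum. Removed and retired variables are marked by mask features. None of these operations needs identifiers.

The loops are nested two deep, and only the current iterates and a fixed number of running sums are stored. The width is therefore an absolute constant. The loop lengths depend only on $\lambda$, $\kappa$ and $\epsilon$, so unrolling gives a single network of depth $\mathrm{poly}(\lambda\kappa/\epsilon)$ for instances of every size.
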